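# A short convergence proof for learning kernels from multiple similarity matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Kundu, Tankasali, Bhattacharyya and Ben-Tal introduced EMKL, an entropic method that learns $m$ kernel matrices of size $n\times n$ and trace $\tau$ under arbitrary convex losses. Their main theorem bounds the error after $T$ iterations by $\tau m\,\mathrm{Lip}(F)\sqrt{2\log n/T}$. We prove this bound, with the same constant, from the spectral theorem and one-variable calculus. The argument is one completion of a square followed by one telescoping sum. It needs no Mirror Descent theorem, no strong convexity of matrix entropy and no Golden–Thompson inequality. The update and the step-size printed in the original paper must first be corrected: we give $2\times2$ examples on which the printed statement fails.

## 1 Introduction

Similarity scores often fail to be positive semidefinite (psd), and an SVM can use them only after they have been converted to kernels. Kundu et al. [9] pose this conversion as convex minimization over a product of sets of psd matrices. Their main result, Theorem 3.2 of [9], is a convergence rate for this problem. Our aim is to prove that rate as simply as possible.

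We write $\mathbb S^n$ for the real symmetric $n\times n$ matrices, $\langle X,X'\rangle=\mathrm{tr}(XX')$, and $\mathcal K=\{K\in\mathbb S^n: K\succeq0,\ \mathrm{tr}\,K=\tau\}$ with $\tau>0$. We take $n\ge2$, since otherwise $\mathcal K$ is a point. For $A\in\mathbb S^n$ put

$$
P(A)=\frac{e^A}{\mathrm{tr}\,e^A},\qquad \varphi(A)=\log\Big(\frac1n\,\mathrm{tr}\,e^A\Big).
$$

### 1.1 Background and Related work

The proof in [9] asserts a strong convexity constant and a Bregman distance bound for matrix entropy on $\mathcal K^m$, and inserts them into the Mirror Descent (MD) theorem of Beck and Teboulle [2]. A complete proof has to deal with iterates that do not commute with their sub-gradients. We know of three standard ways to do so.

* **Strong convexity of entropy.** Its sharp form is the quantum Pinsker inequality, usually deduced from monotonicity of relative entropy [7]. Klein's inequality [4] gives an easier Frobenius version. That version suffices for constant steps, but it loses a factor of two which we need for decreasing steps.
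* **The Hessian of $\varphi$.** Nesterov [11] bounds it by expanding the matrix exponential in a power series and estimating second derivatives of traces of powers.
* **The Golden–Thompson inequality**, $\mathrm{tr}\,e^{A+H}\le\mathrm{tr}(e^Ae^H)$. This is followed by a scalar estimate such as Hoeffding's lemma [17, 1]. It is the shortest earlier argument we know, and it remains in use [6, 15]. The matrix difficulty, however, sits in the quoted inequality, whose usual proof takes the Lie product formula and an inequality for traces of products.

Our ingredients are classical. The scalar inequality (6) below comes from the proof of Pinsker's inequality [8]. Expansion in two eigenbases is the device behind Klein's inequality and the Nussbaum–Szkoła distributions [13]. The telescoping argument is the usual one for exponential weights with a decreasing rate [3, Section 2.5]. The closest work to our key step is that of Schmitt [16], who derives quantum Pinsker from (6) using Heinävaara's tracial joint spectral measure.

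**Contributions:** We expand the *sub-gradient* in the eigenbases of two iterates, one on each side. Inequality (6) then applies entry by entry and gives the sharp one-step estimate directly (Lemma 3.1). The estimate is known, as it follows from Golden–Thompson and Hoeffding's lemma. What we contribute is a proof in which one finite sum replaces both results. No matrix function is differentiated, and no norm or Bregman distance on the product space is needed. We also identify the corrections that the statement in [9] requires.

Section 2 states the problem and the corrections. Section 3 contains the proof. Section 4 justifies the corrections and is not used in the proof.

## 2 Problem formulation

The data are labels $\mathbf y\in\{\pm1\}^n$, similarity matrices $S_1,\dots,S_m\in\mathbb S^n$, convex losses $L_i:\mathbb S^n\to\mathbb R$ with sub-gradients $L_i'$, and constants $C>0$, $\rho\ge0$. Let $Y=\mathrm{diag}(\mathbf y)$ and $\mathcal A=\{\boldsymbol\alpha\in[0,C]^n:\boldsymbol\alpha^\top\mathbf y=0\}$. For $\mathbf K=(K_1,\dots,K_m)\in\mathcal K^m$, the Multiple Kernel Learning (MKL) value and the objective are

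$$
\Omega(\mathbf K)=\sup_{\boldsymbol\alpha\in\mathcal A,\ \gamma_i>0,\ \sum_i\gamma_i\le1}\Big[\boldsymbol\alpha^\top\mathbf 1-\sum_{i=1}^m\frac{\boldsymbol\alpha^\top YK_iY\boldsymbol\alpha}{2\gamma_i}\Big],\tag{1}
$$

$$
F(\mathbf K)=\Omega(\mathbf K)+\rho\sum_{i=1}^mL_i(K_i-S_i),\qquad F^*=\inf_{\mathcal K^m}F.\tag{2}
$$

When every $K_i$ is positive definite, (1) has a maximizer $(\boldsymbol\alpha^*,\boldsymbol\gamma^*)$. Indeed, for $\boldsymbol\alpha\ne0$ the best $\gamma_i$ is proportional to $(\boldsymbol\alpha^\top YK_iY\boldsymbol\alpha)^{1/2}$, and the resulting value is continuous on the compact set $\mathcal A$. Set

$$
G_i=-\frac1{2\gamma_i^*}Y\boldsymbol\alpha^*\boldsymbol\alpha^{*\top}Y+\rho L_i'(K_i-S_i).\tag{3}
$$

At $(\boldsymbol\alpha^*,\boldsymbol\gamma^*)$ the bracket in (1) is an affine minorant of $\Omega$ that is exact at $\mathbf K$. Adding the sub-gradient inequalities of the losses gives

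$$
F(\mathbf K)-F(\mathbf U)\le\sum_{i=1}^m\langle G_i,K_i-U_i\rangle\qquad\text{for all }\mathbf U\in\mathcal K^m.\tag{4}
$$

Besides restoring the factor $\rho$ in (3), we depart from the printed text of [9] in three places.

1. **The update.** The MD step generated by matrix entropy is
$$K_i^{(t+1)}=\tau P\big(\log K_i^{(t)}-\eta_tG_i^{(t)}\big).\tag{5}$$
The pseudocode in [9] instead attaches the updated eigenvalues to the eigenvectors of $G_i^{(t)}$. That iteration need not converge (Section 4.1).

2. **The step-size.** The printed step is $\mathrm{Lip}(F)^{-1}\sqrt{2\log n/(mt)}$. The $m$ must be deleted (Section 4.2). It also cancels when the constants of [9] are substituted into equation (15) of that paper.

3. **Decreasing steps.** With the constant step tuned to the horizon $T$, we prove the bound for (5) itself. With steps proportional to $1/\sqrt t$, convexity and bounded sub-gradients do not imply the bound for (5) (Section 4.3). We obtain it for all $T$ simultaneously by multiplying the argument of $P$ in (5) by $\eta_{t+1}/\eta_t$. This is the stabilized MD of [5], which here coincides with dual averaging [12].

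## 3 Kernel Learning using matrix exponentials

### 3.1 A one-step estimate

For $H\in\mathbb S^n$ let $r(H)=\frac12(\lambda_{\max}(H)-\lambda_{\min}(H))$. Note that $r(H)^2\le\frac12(\lambda_{\max}^2+\lambda_{\min}^2)\le\frac12\|H\|_F^2$.

**Lemma 3.1.** *For all $A,H\in\mathbb S^n$,*

$$
\varphi(A+H)-\varphi(A)-\langle P(A),H\rangle\ \le\ \tfrac12r(H)^2\ \le\ \tfrac14\|H\|_F^2 .
$$

*Proof.* For $p,q>0$,

$$
d(q,p):=q\log\frac qp-q+p\ \ge\ \frac{3(q-p)^2}{2(2p+q)}.\tag{6}
$$

To see this, note that both sides vanish at $q=p$ together with their first derivatives in $q$. Their second derivatives satisfy $1/q\ge27p^2/(2p+q)^3$, by the AM–GM inequality for $p,p,q$. Completing the square in $c$, we get for all real $c,h$

$$
(q-p)\,c\,h-d(q,p)\,c^2\ \le\ \frac{2p+q}6\,h^2.\tag{7}
$$

Let $\Delta$ be the left side of the lemma. Adding a multiple of $I$ to $H$ changes neither $\Delta$ nor $r=r(H)$, so we may assume that the spectrum of $H$ lies in $[-r,r]$. Put $P=P(A)$ and $Q=P(A+H)$. Then $\log Q-\log P=H-(\varphi(A+H)-\varphi(A))I$. Taking the inner product with $Q$ and using $\mathrm{tr}\,P=\mathrm{tr}\,Q=1$ gives

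$$
\Delta=\langle Q-P,H\rangle-\big[\langle Q,\log Q-\log P\rangle-\langle Q-P,I\rangle\big].
$$

Choose orthonormal eigenbases with $Pu_j=p_ju_j$ and $Qv_k=q_kv_k$. Use the numbers $u_j^\top Xv_k$ as coordinates of a matrix $X$. They preserve inner products, because the $u_jv_k^\top$ form an orthonormal basis of $\mathbb R^{n\times n}$. Let $c_{jk}$ and $h_{jk}$ be the coordinates of $I$ and $H$. Those of $P$, $Q$, $\log P$, $\log Q$ are then $c_{jk}$ times $p_j$, $q_k$, $\log p_j$, $\log q_k$ respectively. By (7),

$$
\begin{aligned}
\Delta&=\sum_{j,k}\big[(q_k-p_j)c_{jk}h_{jk}-d(q_k,p_j)c_{jk}^2\big]\ \le\ \sum_{j,k}\frac{2p_j+q_k}6\,h_{jk}^2\\
&=\frac13\sum_jp_j\|Hu_j\|^2+\frac16\sum_kq_k\|Hv_k\|^2\ \le\ \frac{r^2}2.\qquad\square
\end{aligned}
$$

### 3.2 The corrected EMKL algorithm

---

**Algorithm 1** Corrected EMKL

---

Initialization: $Z_i^{(0)}=0$ for $i=1,\dots,m$.

**for** $t=1,2,\dots$ **do**

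* $K_i^{(t)}:=\tau P\big(\eta_tZ_i^{(t-1)}\big)$ for each $i$.
* Solve (1) at $\mathbf K^{(t)}$ and form $G_i^{(t)}$ by (3).
* $Z_i^{(t)}:=Z_i^{(t-1)}-G_i^{(t)}$ for each $i$.

**end for**

---

The iterates are positive definite and start at $K_i^{(1)}=\frac\tau nI$. As in [9], an iteration costs one MKL call and $m$ eigen-decompositions. The matrices $\log K_i^{(t)}$ and $\eta_tZ_i^{(t-1)}$ differ by a multiple of $I$, so Algorithm 1 is (5) with the factor $\eta_{t+1}/\eta_t$ inserted. For constant steps it is exactly (5).

**Theorem 3.2.** *Let $F^{(t)}=F(\mathbf K^{(t)})$, and suppose $\|G_i^{(t)}\|_F\le\mathrm{Lip}(F)$ for all $i$ and all $t\le T$. If Algorithm 1 is run with either*

$$
\eta_t=\frac1{\mathrm{Lip}(F)}\sqrt{\frac{2\log n}t}\qquad\text{or}\qquad\eta_t\equiv\frac1{\mathrm{Lip}(F)}\sqrt{\frac{2\log n}T},
$$

*then*

$$
\min_{1\le t\le T}F^{(t)}-F^*\ \le\ \frac1T\sum_{t=1}^TF^{(t)}-F^*\ \le\ \tau m\,\mathrm{Lip}(F)\sqrt{\frac{2\log n}T}.\tag{8}
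$$

*Proof.* Fix $\mathbf U\in\mathcal K^m$ and a block $i$, and drop the index $i$. Put $\Phi_t(Z)=\varphi(\eta_tZ)/\eta_t$. Lemma 3.1 with $A=\eta_tZ^{(t-1)}$ and $H=-\eta_tG^{(t)}$ reads

$$
\frac1\tau\langle G^{(t)},K^{(t)}\rangle\le\Phi_t(Z^{(t-1)})-\Phi_t(Z^{(t)})+\frac{\eta_t}4\|G^{(t)}\|_F^2 .
$$

The number $e^{\Phi_t(Z)}$ is the power mean of order $\eta_t$ of the eigenvalues of $e^Z$. Since $\eta_{t+1}\le\eta_t$, we have $\Phi_{t+1}\le\Phi_t$. Also $\Phi_1(0)=0$. The differences on the right therefore add up, over $t\le T$, to at most

$$
-\Phi_T(Z^{(T)})\le\frac{\log n}{\eta_T}-\lambda_{\max}(Z^{(T)})\le\frac{\log n}{\eta_T}-\frac1\tau\langle Z^{(T)},U\rangle .
$$

As $Z^{(T)}=-\sum_{t\le T}G^{(t)}$, this gives

$$
\sum_{t=1}^T\langle G^{(t)},K^{(t)}-U\rangle\le\tau\Big[\frac{\log n}{\eta_T}+\frac14\sum_{t=1}^T\eta_t\|G^{(t)}\|_F^2\Big].\tag{9}
$$

For either choice of steps, each of the two terms in the bracket is at most $\frac12\mathrm{Lip}(F)\sqrt{2T\log n}$, because $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. Add (9) over the $m$ blocks, apply (4), divide by $T$, and let $F(\mathbf U)$ tend to $F^*$. $\square$

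### 3.3 Discussion

Theorem 3.2 gives the $O(m^2\log n/\epsilon^2)$ iteration count claimed in [9]. The objective enters only through (4), so the theorem holds for every convex function on $\mathcal K^m$ with bounded sub-gradients along the iterates. The case $m=1$ covers the single kernel problem of [9].

For the constant step it is enough that $\mathrm{Lip}(F)$ bound the *spectral* norms of the $G_i^{(t)}$. To see this, keep $\frac12r(G^{(t)})^2$ in place of $\frac14\|G^{(t)}\|_F^2$ in (9).

The proof also covers the unstabilized recursion (5) with arbitrary positive steps. Applying (9) with unit steps to the matrices $\eta_tG_i^{(t)}$ gives

$$
\min_{t\le T}F^{(t)}-F^*\le\tau m\,\frac{\log n+\frac14\mathrm{Lip}(F)^2\sum_{t\le T}\eta_t^2}{\sum_{t\le T}\eta_t}.\tag{10}
$$

For the decreasing steps of Theorem 3.2 this is (8) up to a factor of order $\log T$.

## 4 Examples and Results

Throughout this section $n=2$ and $\tau=1$. Sections 4.1 and 4.2 share the following instance of (2):

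$$
\mathbf y=(1,-1),\quad\rho=1,\quad C=\frac1{8m},\quad S_i=S=\mathrm{diag}(1,0),\quad L_i(X)=\sum_{j,k}|X_{jk}| .
$$

For $L_i'$ we take the entrywise sign, with $\mathrm{sign}(0)=1$. Here $0\le\Omega\le2C$, so $0\le F^*\le F(S,\dots,S)\le\frac14$. The blocks are treated identically and remain equal. Hence $\gamma_i^*=1/m$ and $\boldsymbol\alpha^*=(a,a)$ with $0<a\le C$, and

$$
G_i=\mathrm{sign}(K_i-S)-\frac{ma^2}2\begin{pmatrix}1&-1\\-1&1\end{pmatrix}.
$$

The sub-gradient bound thus holds with $\mathrm{Lip}(F)=3$.

### 4.1 Effect of the printed update

Let $m=1$, and write an iterate as $K=\frac12I+\begin{pmatrix}x&z\\z&-x\end{pmatrix}$. Under the printed update, $K$ commutes with the preceding sub-gradient $G$, which means $2xG_{12}=z(G_{11}-G_{22})$. Since $|G_{12}|\ge\frac12$ and $|G_{11}-G_{22}|\le2$, we get $|x|\le2|z|$. The initial point satisfies this too. Therefore

$$
F(K)\ge2|x-\tfrac12|+2|z|\ge|x-\tfrac12|+|x|\ge\tfrac12 .
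$$

So $F^{(t)}-F^*\ge\frac14$ for every $t$, whatever the step-sizes.

### 4.2 Effect of the printed step-size

Fix $T=25$ and let $m\to\infty$. The printed steps tend to zero while the sub-gradients stay bounded. The first $T$ iterates therefore tend to $\frac12I$, whether one uses the printed update, (5) or Algorithm 1. Each loss equals $1$ at $\frac12I$, so $(\min_{t\le T}F^{(t)}-F^*)/m\to1$. The bound (8) would make this ratio at most $3\sqrt{2\log2/25}<0.71$.

### 4.3 Effect of decreasing steps without stabilization

The weakness of (5) with decreasing steps is known for online regret [14]. The following maximum of linear functions, in the style of [10], exhibits it for the best iterate.

Take $\eta_t=\frac13\sqrt{2\log2/t}$. Fix $M>0$, let $T\ge M^2$, and put $\delta=M/\sqrt T$. Index $m=2^T$ blocks by $s\in\{\pm1\}^T$, write $x_s=(K_s)_{11}-(K_s)_{22}$, and define

$$
f(\mathbf K)=\max_{l\le T}\sum_s(s_l-\delta)x_s .
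$$

In each block, the gradient of each linear piece has Frobenius norm below $3$. Running (5) with the gradient of piece $t$ at step $t$ gives

$$
x_s^{(t)}=\tanh(b_t-W_t),\qquad b_t=\delta\sum_{l<t}\eta_l\le2\eta_1M,\qquad W_t=\sum_{l<t}\eta_ls_l .
$$

These gradients are valid sub-gradients of $f$. Indeed, $\sum_ss_lx_s^{(t)}$ is nonpositive for $l<t$ and zero for $l\ge t$, so piece $t$ attains the maximum. Comparison with the point $x_s\equiv1$ yields

$$
f(\mathbf K^{(t)})-\min f\ \ge\ \delta m\,\mathbb E\big[1-\tanh(b_t-W_t)\big],
$$

where $s$ is uniformly random.

The summands of $W_t$ are bounded and its variance diverges. By the central limit theorem, $\Pr(W_t\ge2\eta_1M)\ge\frac13$ for all $t\ge t_0(M)$, and for such $t$ the expectation is at least $\frac13$. For $t<t_0(M)$ it is at least $1-b_t$, because $W_t$ is symmetric and $\tanh$ is odd and 1-Lipschitz. In this range $b_t\to0$ as $T\to\infty$.

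For large $T$, every one of the first $T$ iterates thus has error at least $Mm/(3\sqrt T)$. As $M$ is arbitrary, (8) fails for $f$ with any constant factor.

The function $f$ is not of the form (2). It rules out any proof that uses only convexity and bounded sub-gradients, as the proof in [9] does. For the unstabilized recursion with decreasing steps on the particular objectives (2), we claim only (10).

## 5 Conclusion

Once the update and step-size are corrected, the EMKL bound of [9] holds with its original constant, for every $m$ and all convex losses. Non-commutativity is handled by a single scalar inequality summed over two eigenbases, and the product structure by adding $m$ copies of (9).
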